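# No line and $n$ points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random pivoting finds the lower common tangent of two planar point sets, separated by a vertical line, in $O(\log^2 n)$ expected steps. The same bound holds on every unique sink orientation of a two-dimensional grid. We show that the situation changes completely in dimension three.

For every fixed $r\ge3$, the worst-case expected number of Random-Edge steps on a unique sink orientation of an $r$-dimensional grid with at most $n$ elements is $n^r$, up to a polylogarithmic factor. The previous lower bound was $\Omega(\log^r n)$.

Most of this effect is geometric. For $r$ separated point sets in $\mathbf R^r$, the process can need $n^{r-1}/\operatorname{polylog} n$ pivots. For odd $r$, the variant that samples among all points can need $n^r/\operatorname{polylog} n$ iterations, which is again tight up to a polylogarithmic factor. We allow directed cycles throughout, and our geometric instances are generalized linear complementarity problems with P-matrices. We prove no new bound for linear programs.

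**Keywords:** Random-Edge, unique sink orientation, linear complementarity, randomization.

## 1 Introduction

Let $S$ be a set of $n$ points in $\mathbf R^r$, partitioned into nonempty classes $S_1,\dots,S_r$. A *transversal* consists of one point from each class. We call the classes *separated* if deleting the last coordinate turns all transversals into nondegenerate simplices of the same orientation in $\mathbf R^{r-1}$. We assume general position: the hyperplane through a transversal contains no further point of $S$.

For a transversal $v$, let $\operatorname{out}(v)$ be the set of points below its hyperplane. For $e\in S$, let $v[e]$ be obtained from $v$ by exchanging $e$ for the point of the same class. Exactly one transversal has no point below it. The two processes in Figure 1 search for this transversal.

```
Fast process                        Slow process
while out(v) is not empty:          while out(v) is not empty:
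    draw e uniformly from out(v)        draw e uniformly from S
    v := v[e]                           if e is in out(v): v := v[e]
```
*Figure 1: The two processes.*

Both processes make sense without geometry. A *grid* of dimension $r$ is given by disjoint finite classes $S_1,\dots,S_r$ of *elements*. Its vertices are the transversals, and its edges join $v$ to $v[e]$ for $e\notin v$. A *subgrid* is obtained by passing to nonempty subsets of the classes. In a *unique sink orientation* (USO), every subgrid has exactly one sink. Now $\operatorname{out}(v)$ is the set of elements $e$ with $v\to v[e]$, and we call these elements *improving*. The fast process is the directed random walk, also known as Random-Edge.

Separated classes induce a USO, and finding its sink is a generalized linear complementarity problem in the sense of Cottle and Dantzig [1, 3]. The appendix recalls why.

For $r=2$, separation means that a vertical line runs between the two classes. This is the setting of Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [4]. They proved worst-case bounds of $\Theta(\log^2n)$ for the fast process and $\Theta(n)$ for the slow one, and they observed that their argument is essentially combinatorial. Milatz [6] extended the $O(\log^2 n)$ bound to all USOs of two-dimensional grids, and left the higher cases open. For fixed $r\ge3$, the best lower bound we are aware of is his $\Omega(\log^r n)$, which holds already for linear programs [7].

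These results suggest that unique sinks might be all that is needed to make random pivoting fast in fixed dimension. They do suffice for more elaborate algorithms, which find the sink with an expected linear number of edge evaluations [2, 3]. We show that they do not suffice for either process. Let $r\ge 3$ be fixed, and let $\operatorname{polylog} n$ stand for $(\log n)^c$ with $c$ depending only on $r$.

* On USOs, both processes take $O(n^r)$ expected iterations, and both can take $n^r/\operatorname{polylog} n$ (Theorems 1 and 4). Up to this factor, Random-Edge is no better in the worst case than guessing vertices.
* On separated point sets, the fast process can take $n^{r-1}/\operatorname{polylog} n$ expected pivots (Theorem 2).
* On separated point sets with $r$ odd, the slow process can take $n^r/\operatorname{polylog} n$ expected iterations (Theorem 3).

What is lost beyond the plane is the line. If one vertical line passes through the relative interiors of all transversal simplices, then the height of the intersection decreases with every pivot, and we are solving a linear program. Three separated classes need not have such a line, and the process can then return to a transversal it has left. We do not address linear programs here. We also leave open the exact exponent, between $r-1$ and $r$, of the fast process on point sets.

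Cycles in P-matrix complementarity problems go back to Stickney and Watson [10]. Morris [8] used them to show that Random-Edge can take $((r-1)/2)!$ steps on cubes of odd dimension $r$. There every class has two elements and the dimension grows. Our second geometric example borrows the cyclic sign pattern of his matrices. The reversal of boxes in Section 5 is a grid version of known constructions for cubes, namely flipping a matching [5] and reorienting a face [9]. The use of large groups of points to bias the walk follows the lower bound in [4].

## 2 An Upper Bound

The upper bound rests on a standard property of USOs.

**Claim 1.** *Let $v$ be a vertex and $t$ the sink of a subgrid. There is a directed path from $v$ to $t$ of length at most $r$ on which only elements of $t\setminus v$ enter.*

*Proof.* The subgrid on $v\cup t$ has sink $t$. If $v\ne t$, some element of $t\setminus v$ is therefore improving at $v$. Pivot it in and repeat. ◻

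In either process, a prescribed improving element is drawn with probability at least $1/n$. So from any vertex, the next $r$ iterations reach the sink with probability at least $n^{-r}$.

**Theorem 1.** *On every USO of an $r$-dimensional grid with $n$ elements, both processes take at most $rn^r$ expected iterations.*

## 3 Weighted Walks

Give each element $e$ of a USO a positive integer weight $w(e)$. The *weighted walk* chooses $e\in\operatorname{out}(v)$ with probability
$$p_v(e)=w(e)/w(\operatorname{out}(v)).$$

Weights are only a convenience. Replace $e$ by $w(e)$ linearly ordered copies. Orient the edges between copies of the same element by this order, and all other edges as before. This is again a USO. Indeed, a sink of a subgrid must lie over the sink of the corresponding original subgrid and use the best available copies, and that vertex is a sink. For point sets, we stack the copies on a tiny vertical segment.

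If we ignore pivots between copies of one element, the fast process on the enlarged grid is the weighted walk. Lower bounds for the weighted walk thus carry over to both processes, with $n$ equal to the total weight.

**Warm-up.** Direct all edges of the cube $\{0,1\}^3$ from $1$ to $0$, and then reverse the three edges $01*$, $*01$ and $1{*}0$. The result is a USO with sink $000$ and the cycle
$$010\to011\to001\to101\to100\to110\to010 .$$
Give the ones weight $m$ and the zeros weight $1$. Each opportunity to leave the cycle is taken with probability $1/(m+1)$. This already gives a lower bound of $\Omega(n)$.

To approach $n^r$, each of the $r$ elements of the sink must cost a factor of about $n$. But an element of weight $1$ is easy to find if few other elements are improving, and such vertices always exist, since every subgrid has a sink. We will provide competitors on all scales. To get rid of them, the walk has to descend through these scales, and each step of the descent will be likely to undo its earlier progress.

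**Conventions.** Our constructions depend on a large integer $L$. We put $m=2^L$. The number $N$ of elements, before copying, satisfies $L\le N\le L^{O(1)}$. We put $Q=N^5$. A further parameter $P$ is chosen last, as a sufficiently high power of $N$ with an exponent depending only on $r$.

The total weight will lie between $m$ and $mL^{O(1)}$. For a given large $n$, the largest $L$ with total weight at most $n$ therefore satisfies
$$m\ge n/\operatorname{polylog} n. \tag{1}$$

Some elements are declared *heavy*. Their weights are at least $Pm$ and differ from each other by a factor of at most $Q^r$.

A *ladder* consists of elements $0,1,\dots,L$ of one class, called *levels*. Level $\ell<L$ has weight $2^\ell$, and level $L$ is heavy. The levels below $\ell$ thus have total weight $2^\ell-1$. We put
$$u(\ell)=2^{L-\ell}\ \text{ for levels},\qquad u(e)=1\ \text{ for heavy elements}.$$

**Claim 2.** *Suppose the walk chooses only among heavy improving elements, in proportion to their weights. It reaches a vertex without such elements after at most $r(NQ^r)^r$ expected steps.*

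*Proof.* Apply Claim 1 to the subgrid formed by the heavy elements and the current vertex. This gives a path of at most $r$ heavy pivots to a vertex as desired. Each of them is chosen with probability at least $1/(NQ^r)$. ◻

**A potential argument.** We will split the vertices into *calm* and *busy* ones, with the sink $s$ calm. At each busy vertex, a nonempty set of improving elements is designated as *routine*. The *routine walk* chooses among these in proportion to their weights, and stops at the first calm vertex.

Let $H,K\ge1$. Let $W$ be a positive function on all vertices. Let $G$ and $b\ge0$ be functions on the calm vertices, with $W/K\le G\le W$. Write $\overline G(v)$ for the expected value of $G$ at the end of the routine walk from $v$.

**Lemma 1.** *Assume the following.*

1. *Routine pivots never increase $W$. From every vertex, the routine walk has expected length at most $H$.*
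2. *At every busy vertex $v$,*
$$\sum_{e\text{ not routine}}p_v(e)\,W(v[e])\le\eta\, W(v),\qquad\text{where } \eta=\frac1{4HK^2}.$$
3. *At every calm vertex $v\ne s$,*
$$\sum_e p_v(e)\,W(v[e])\le K\,W(v)+b(v), \tag{2}$$
$$\sum_e p_v(e)\,\overline G(v[e])\le \tfrac12G(v)+b(v). \tag{3}$$

*Start the weighted walk at a calm vertex $v_0$, and add up $b$ over all its visits to calm vertices other than $s$. The expected sum is at least $(G(s)-G(v_0))/2$.*

*Proof.* Let $h(v)$ be the expected sum of $W$ over the busy vertices of the routine walk from $v$. By condition 1, $\overline G\le W$ and $h\le HW$. Put $\Phi=\overline G+2\eta h$. Then $0\le\Phi\le(1+2\eta H)W\le2W$, and $\Phi=G$ on calm vertices.

At a busy vertex $v$, the expected value of $\Phi$ after one step of the routine walk is $\Phi(v)-2\eta W(v)$. The weighted walk gives each routine pivot at most its routine probability. By condition 2,
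$$\sum_e p_v(e)\Phi(v[e])\le \Phi(v)-2\eta W(v)+2\eta W(v)=\Phi(v).$$
At a calm vertex $v\neq s$, condition 3 gives
$$\sum_e p_v(e)\Phi(v[e])\le \tfrac12G(v)+b(v)+2\eta H\bigl(KW(v)+b(v)\bigr)\le\Phi(v)+2b(v).$$
The walk reaches $s$ in finite expected time by Claim 1. Summing the expected increments of $\Phi$ proves the lemma. ◻

## 4 Lower Bounds for Point Sets

We describe points by inequalities. Fix a simplex in $\mathbf R^{r-1}$, and specify a nonvertical hyperplane by its heights $\zeta_1,\dots,\zeta_r$ over the corners. Consider an inequality $\sum_j a_j\zeta_j\le c$ with $a\ge0$ and $a\ne0$. It represents the point with barycentric coordinates $a/\sum_j a_j$ and height $c/\sum_j a_j$. This point is below the hyperplane exactly if the inequality is violated.

The hyperplane of a transversal is found by making its $r$ inequalities tight. The classes are separated if the coefficient matrices of all transversals have positive determinant.

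To obtain general position, we perturb the right-hand sides so slightly that all strict inequalities persist. All computations below refer to the unperturbed system. They use only strict inequalities, together with the fact that an element that is not improving is at least weakly satisfied.

**Flat and steep elements.** Each class has a variable of its own, which its elements bound from above. A *flat* element bounds it by a constant. On a ladder, level $\ell$ is the flat element with constant $\ell$.

The *steep* element $\langle\sigma\rangle$ bounds the variable by
$$f_\sigma(t)=\Gamma^\sigma\bigl(\sigma-\tfrac12-t\bigr),\qquad \Gamma=4rL .$$
Here $t$, the *input* of the class, is another variable or a sum of other variables. All indices $\sigma$ lie in $\{1,\dots,rL\}$. The following facts are immediate from the choice of $\Gamma$.

* **(F1)** If $t$ is one of the indices, then $f_t(t)=-\Gamma^t/2$ is strictly smaller than every other $f_\sigma(t)$.
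* **(F2)** If $t\le\sigma-1$, then $\Gamma/2\le f_\sigma(t)<f_{\sigma+1}(t)<\cdots$.
* **(F3)** If $t\ge\Gamma/2$, then $0>f_1(t)>f_2(t)>\cdots$.

In both examples of this section, the routine pivots are the heavy ones, and a vertex is calm if it has none. Every element that is not heavy belongs to a ladder. We take
$$W(v)=\prod_{e\in v}u(e),\qquad G=W,\qquad K=2N .$$

**Claim 3.** *With these choices, conditions 1 and 2 of Lemma 1 hold. Let $v$ be a calm vertex at which the improving elements are exactly the levels below those contained in $v$. Then*
$$\sum_e p_v(e)W(v[e])\le2N\,W(v).$$

*Proof.* Heavy pivots do not increase $W$, and Claim 2 supplies a value of $H$ that is independent of $P$.

A pivot with an element $e$ that is not heavy multiplies $W$ by at most $u(e)=m/w(e)$. At a busy vertex it has probability at most $w(e)/(Pm)$. So condition 2 holds once $N/P\le\eta$.

At a calm vertex as in the claim, a step from level $\ell$ to level $\ell'$ has probability at most $2^{\ell'}/(2^\ell-1)$. It multiplies $W$ by $2^{\ell-\ell'}$, and thus contributes at most $2W(v)$. ◻

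**Many pivots.** Let $r\ge3$ and $d=r-2$. The variables are $X,Y_1,\dots,Y_d,Z$, and we write $Y=\sum_iY_i$.

* The class of $Y_i$ has a ladder and one heavy *guard*, the inequality $Y_i\le\Lambda(i-X)$. The number $\Lambda>L$ will be taken large.
* The class of $Z$ has a ladder and heavy steep elements $\langle1\rangle,\dots,\langle dL\rangle$ with input $Y$.
* The class of $X$ has the heavy flat element $X\le0$ and heavy steep elements $\langle1\rangle,\dots,\langle L+1\rangle$ with input $Z$. We call $\langle L+1\rangle$ the *trigger*.

The trigger has weight $QPm$, and guard $i$ has weight $Q^{i+1}Pm$. All other heavy elements have weight $Pm$.

The matrix of a transversal is nonnegative with unit diagonal. Besides the identity, only the 3-cycles on $\{Y_i,X,Z\}$ can contribute to its determinant. They are even permutations, so the classes are separated.

**Claim 4.** *At a calm vertex, every $Y_i$-class uses a level, and one of the following holds.*

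* *(a) $Y\ge1$, the $Z$-class uses $\langle Y\rangle$, and the $X$-class uses its flat element.*
* *(b) $Y=0$, the $Z$-class uses a level $\ell\ge1$, and the $X$-class uses $\langle\ell\rangle$.*
* *(c) All elements are flat, and all variables are $0$.*

*Conversely, at each such vertex the improving elements are exactly the levels below those it contains.*

*Proof.* A calm vertex satisfies $X\le0$, $Y_i\le L$ and $Z\le L$. A tight guard would give $Y_i\ge\Lambda>L$, so the vertex contains no guard.

If $Y\ge1$, then (F1) forces $\langle Y\rangle$, and $Z<0$. By (F2), a steep element in the $X$-class would then give $X>0$. This is case (a).

If $Y=0$, then (F2) forces a level $\ell$ in the $Z$-class. For $\ell\ge1$ we get (b) from (F1), and for $\ell=0$ we get (c) from (F2).

The converse follows from the same inequalities. ◻

Thus (c) is the sink, with $W(s)=m^{r-1}$, and (2) holds by Claim 3.

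**Claim 5.** *Inequality (3) holds with $b=1$.*

*Proof.* Suppose that the heaviest improving element is the trigger or a guard. Then the routine walk chooses it with probability at least $1-N/Q$. Call such a pivot *likely*.

After a pivot from a vertex of type (b), we have $X\ge\Gamma/2>d$ by (F2). Guard $d$ is likely to enter. It replaces a level $0$, which divides $W$ by $m$.

After a pivot from a vertex of type (a), we have $Z\ge\Gamma/2$ and $X=0$. The trigger is improving by (F3), and no guard is. So the trigger is likely to enter.

From then on, as long as $Z\ge\Gamma/2$, (F3) shows that $X<0$ and that no element of the $X$-class is improving. No guard is improving either, but level $L$ of the $Z$-class is. So the routine walk keeps pivoting in the $Z$-class. Each heavy element of this class gives either $Z\ge\Gamma/2$ or $Z\le L$. Since $Z$ decreases, we arrive at $Z\le L$. Then $X\ge\Gamma/2>d$ by (F2).

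Now the guards $d,d-1,\dots,1$ are likely to enter in this order. For guard $d$ this is clear. Suppose that guards $i+1,\dots,d$ have entered. It suffices to show $X>i$, for then guard $i$ is improving and is the heaviest element outside the vertex.

If the $Z$-class uses level $L$, then $X$ has not changed. Otherwise the tight inequalities give
$$X=\alpha+\beta Y,\qquad Y=\gamma+\Lambda\sum_{j>i}(j-X),$$
where $\beta>0$ and $\alpha,\beta,\gamma$ do not depend on $\Lambda$. As $\Lambda\to\infty$, $X$ tends to the mean of $i+1,\dots,d$. We fix $\Lambda$ so that $X>i$ in all of these finitely many situations.

Once all guards have entered, the vertex has only heavy elements, so $W=1$. For both types of vertex, we conclude that
$$\overline G(v[e])\le1+\Bigl(\frac1m+\frac{rN}Q\Bigr)W(v[e]).$$
By Claim 3, this implies (3) for large $L$. ◻

Start at the vertex of type (a) with all $Y_i=L$, where $W=1$. By Lemma 1, the expected number of steps is at least $(m^{r-1}-1)/2$. With (1), we obtain the following.

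**Theorem 2.** *For every fixed $r\ge3$ and all large $n$, there are $r$ separated classes with at most $n$ points in $\mathbf R^r$, and a starting transversal, such that the fast process takes at least $n^{r-1}/\operatorname{polylog} n$ expected pivots.*

**Many samples.** Now let $r\ge3$ be odd, and arrange the variables $\zeta_1,\dots,\zeta_r$ in a ring, with indices modulo $r$. Class $i$ has a ladder and heavy steep elements $\langle1\rangle,\dots,\langle L+1\rangle$ with input $\zeta_{i-1}$. In each class, the trigger $\langle L+1\rangle$ has weight $QPm$. The other heavy elements have weight $Pm$.

Only the identity and one $r$-cycle can contribute to a determinant. Since $r$ is odd, this cycle is an even permutation, and the classes are separated.

Let $t$ be the vertex that uses $\langle1\rangle$ in every class. There all variables equal $\Gamma/(2+2\Gamma)$, which lies strictly between $0$ and $1/2$. So $\operatorname{out}(t)$ consists of the $r$ levels $0$, and $t$ is the sink of the subgrid of heavy elements.

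Call two consecutive classes a *pair* if the first uses a level $\ell\ge1$ and the second uses $\langle\ell\rangle$. Call a class a *zero* if it uses level $0$.

**Claim 6.** *At a calm vertex other than $t$, the ring splits into pairs and zeros, and there is at least one zero. The improving elements are exactly the levels below those in the vertex.*

*Proof.* A calm vertex with only steep elements is the sink of the heavy subgrid, hence equal to $t$. So some class uses a level.

By (F1), a level $\ell\ge1$ is followed by $\langle\ell\rangle$, whose variable is negative. By (F2) and the heavy inequalities $\zeta_i\le L$, a class with input at most $0$ uses a level. Going around the ring gives the splitting. It has a zero because $r$ is odd. The last assertion follows from (F1) and (F2). ◻

The sink consists of $r$ zeros, so $W(s)=m^r$. Put $b(t)=m$, and $b=0$ elsewhere. Every pivot from $t$ leads to $W=m$, so (2) and (3) hold at $t$. At the other calm vertices, (2) follows from Claim 3.

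**Claim 7.** *Inequality (3) holds at every calm vertex $v\ne s,t$.*

*Proof.* A pivot lowers the level of some pair $(i,i+1)$. By (F2), we then have $\zeta_{i+1}\ge\Gamma/2$. No further variable changes, since class $i+2$ uses a level.

The trigger of class $i+2$ is now improving by (F3). The trigger of class $i+1$ is not, by (F2), and the other triggers remain satisfied. So the trigger of class $i+2$ enters with probability at least $1-N/Q$.

If class $i+2$ was a zero, this divides $W$ by $m$. Otherwise $(i+2,i+3)$ was a pair. Now $\zeta_{i+2}<0$, so $\zeta_{i+3}\ge\Gamma/2$. For the same reasons as before, the only improving trigger is that of class $i+4$. We continue in this way up to the first class after $i$ that was a zero in $v$. This takes fewer than $r$ pivots. Hence
$$\overline G(v[e])\le\Bigl(\frac1m+\frac{rN}Q\Bigr)W(v[e]),$$
and (3) follows from Claim 3 for large $L$. ◻

By Lemma 1, the weighted walk started at $t$ visits $t$ at least $(m^r-1)/(2m)$ times in expectation. After copying, there are at least $m$ points, and only $r$ of them end such a visit. So each visit costs the slow process at least $m/r$ expected iterations. The total is $\Omega(m^r)$.

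**Theorem 3.** *For every fixed odd $r\ge3$ and all large $n$, there are $r$ separated classes with at most $n$ points in $\mathbf R^r$, and a starting transversal, such that the slow process takes at least $n^r/\operatorname{polylog} n$ expected iterations.*

## 5 A Tight Lower Bound for Grids

Suppose that all classes are linearly ordered. A *box* is a product of intervals. Given disjoint boxes, direct every edge towards the smaller element, unless both of its ends lie in the same box. In that case, direct it towards the larger element.

**Claim 8.** *This orientation is a USO.*

*Proof.* Regard uncovered vertices as one-point boxes. The restriction to a subgrid has the same form, so it suffices to consider the whole grid. A vertex is a sink exactly if it is the top corner of its box and this box contains the smallest element of every class. Exactly one box has that property. ◻

**The construction.** Let $r\ge3$ and $d=r-2$. Vertices are written $(x,y,z)$ with $y=(y_1,\dots,y_d)\in\{0,\dots,2L\}^d$. Call $y$ *low* if all $y_i\le L$. For low $y$, put
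$$k(y)=\sum_i(2^{y_i}-1).$$
Let $0=k_0<k_1<\dots<k_J$ be the values of this function, and define $j(y)$ by $k(y)=k_{j(y)}$. Then $J<(L+1)^d$ and $k_1=1$. Put $k_{J+1}=dm$. The values include all numbers $2^\ell-1$ with $\ell\le L$ and all multiples of $m-1$ up to $k_J=d(m-1)$. Hence
$$k_z\le3k_{z-1}\qquad(2\le z\le J+1). \tag{4}$$

The three kinds of classes are as follows.

* The coordinate $x$ ranges over $0,\dots,L+J+1$. The elements $0,\dots,L$ form a ladder. The elements from $L$ on are heavy, with weight $P^2m$.
* For each $y_i$, the elements $0,\dots,L$ form a ladder. The elements from $L$ on are heavy, with weight $QP^2m$.
* The coordinate $z$ ranges over $0,\dots,J+1$. Element $0$ has weight $1$. An element $z$ with $1\le z\le J$ has weight $Pk_z$. Only $J+1$ is heavy, with weight $Q^2P^2m$.

We reverse the following boxes.

| Box | $x$ | $y$ | $z$ | Defined for |
|---|---|---|---|---|
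| $A(y)$ | $[1,L]$ | fixed | $[1,j(y)]$ | low $y\ne0$ |
| $B(y)$ | $0$ | fixed | $[0,j(y)]$ | low $y\ne0$ |
| $C(y,z)$ | $[0,L+z]$ | fixed | fixed | low $y$, and $z>j(y)$ |
| $D(x)$ | fixed | $[0,L+x]^d$ | $0$ | $1\le x\le L$ |
| $E(x,z)$ | fixed | $[0,2L]^d$ | fixed | $x>L+z$ |
| $F(x,y)$ | fixed | fixed | $[0,J+1]$ | $x\le L$, and all $y_i>L+x$ |

These boxes are disjoint. Only the $E$-boxes have $x>L+z$. In an $F$-box, $y$ is not low and lies outside $[0,L+x]^d$. The $D$-boxes have $z=0$ and $x\ge1$, which does not occur in types $A$, $B$ or $C$. These last three types are told apart by whether $z>j(y)$ and whether $x=0$.

The origin lies in no box, so it is the sink $s$. Every other vertex with $x\le L$ and low $y$ lies in a box of type $A$, $B$, $C$ or $D$.

The calm vertices are $s$ and the top corners of the boxes of these four types. Their improving elements are listed below, and none of them is heavy.

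| Top corner of | Vertex | Improving elements |
|---|---|---|
| $A(y)$ | $(L,y,j(y))$ | smaller $y_i$; $x=0$; $z=0$ |
| $B(y)$ | $(0,y,j(y))$ | smaller $y_i$ |
| $C(y,z)$ | $(L+z,y,z)$ | smaller $y_i$; smaller $z$ |
| $D(x)$ | $(x,(L+x,\dots,L+x),0)$ | smaller $x$ |

**Claim 9.** *A busy vertex without heavy improving elements lies in some $A(y)$ or $B(y)$, and has $x\in\{0,L\}$ and $z<j(y)$.*

*Proof.* Consider a vertex $(x,y,z)\ne s$ without heavy improving elements.

If $x>L$, the edge to $(L,y,z)$ must be reversed, since $L$ is heavy. So the vertex lies in a $C$-box. If $x\le L$ and some $y_i>L$, the same argument puts it in a $D$-box. In the remaining case it lies in a box of type $A$, $B$, $C$ or $D$.

In a box of type $C$ or $D$, the largest element in each varying coordinate is heavy. The vertex must then be the top corner, which is calm. In an $A$-box, it must likewise have $x=L$. Finally, in types $A$ and $B$, $z=j(y)$ would make it calm. ◻

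Call the vertices described in Claim 9 *climbing*. At a climbing vertex, the routine pivots are those that increase $z$. They lead to a climbing or calm vertex. At all other busy vertices, the routine pivots are the heavy ones.

**The potential.** Put $U(y)=\prod_iu(y_i)$ and
$$W(x,y,z)=\begin{cases}U(y)\,\max\{u(x),\,m/k_z\}&\text{if }z\ge1,\\ U(y)\,u(x)\,m&\text{if }z=0.\end{cases}$$
Let $K=64N$. We take $G=W$ at $s$ and at the tops of $A$-boxes, $G=W/16$ at the tops of $B$- and $D$-boxes, and $G=W/K$ at the tops of $C$-boxes. In particular, $G(s)=m^r$.

One estimate will be used repeatedly. Let $v$ lie in $A(y)$ or $B(y)$, with $x\in\{0,L\}$. Then every improving element $e$ that does not increase $z$ satisfies
$$w(e)\,W(v[e])\le2k(y)\,W(v). \tag{5}$$
Indeed, if $e$ lowers $y_i$, the left side equals $2^{y_i}W(v)$, and $2^{y_i}\le2k(y)$. Otherwise $v\in A(y)$, and $e$ sets $x=0$ or $z=0$. Then the left side equals $U(y)m$, while $W(v)\ge U(y)m/k(y)$.

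**Claim 10.** *Conditions 1 and 2 of Lemma 1 hold.*

*Proof.* Neither a heavy pivot nor an increase of $z$ increases $W$. By Claims 2 and 9, we can take $H=r(NQ^r)^r+J$, which is independent of $P$.

An element $e$ that is not heavy always satisfies $w(e)W(v[e])\le dPm\,W(v)$. For levels and for $z=0$, the factor $m$ suffices. For $1\le z\le J$, the weight is $Pk_z$, and $W$ grows by a factor of at most $\max\{1,m/k_z\}$.

If some heavy element is improving, then $w(\operatorname{out}(v))\ge P^2m$. The sum in condition 2 is then at most $dNW(v)/P$.

At a climbing vertex, $z=j(y)$ is improving, so $w(\operatorname{out}(v))\ge Pk(y)$. By (5), the sum is at most $2NW(v)/P$.

Both bounds are at most $\eta W(v)$ for large enough $P$. ◻

**Claim 11.** *Condition 3 of Lemma 1 holds with $b=9N^2K$.*

*Proof.* Let $v\ne s$ be calm, and write $W=W(v)$.

*Tops of $A(y)$ and $B(y)$.* Here $w(\operatorname{out}(v))\ge k(y)$. By (5), each pivot contributes at most $2W$ to the sum in (2), which proves (2).

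A pivot that changes $y$ to $y'$ lowers $j(y)$, so it leads into $C(y',z)$. There the routine walk can only raise $x$, and it ends at the top of that box. Together, these pivots contribute at most $2NW/K=W/32$ to the sum in (3). This settles type $B$.

In type $A$ there are two more pivots. Setting $x=0$ leads to the top of $B(y)$. Setting $z=0$ leads into $D(L)$, where the routine walk can only raise $y$ and ends at the top. Each of the two contributes at most $2W/16$. The total is at most $W/32+W/4<G(v)/2$.

*Top of $D(x)$.* Here $W=u(x)m$. As in Claim 3, each pivot contributes at most $2W$ to (2).

Each pivot lowers $x$ and so leads into an $F$-box. There the routine walk sets $z=J+1$ with probability at least $1-N/Q$, which divides the potential by $m$. So for large $L$, the sum in (3) is at most
$$2N\Bigl(\frac NQ+\frac1m\Bigr)W\le \frac W{32}=\frac{G(v)}2 .$$

*Top of $C(y,z)$.* Here $W=U(y)\max\{1,m/k_z\}$. If $z=1$, then $y=0$, and the only pivot sets $z=0$. If $z\ge2$, then by (4),
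$$w(\operatorname{out}(v))\ge Pk_{z-1}\ge P\max\{k(y),\,k_z/3\}.$$
So a pivot in $y$ contributes at most $2W/P$ to (2), and hence also to (3).

A pivot to $z'\ge1$ has probability at most $3k_{z'}/k_z$ and gives the potential $U(y)\max\{1,m/k_{z'}\}$. The pivot to $z'=0$ has probability at most $3/k_z$ and gives $U(y)m$. Either contributes at most $3W$ to (2). This proves (2).

Every pivot $e$ in $z$ leads into an $E$-box. While the walk is in this box and some $y_i<L$, the next routine pivot raises a coordinate of $y$ with probability at least $1-N/Q$. There can be at most $N$ such pivots in a row. So the factor $U$ drops to $1$ with probability at least $1-N^2/Q$, and
$$\overline G(v[e])\le\Bigl(\frac{N^2}Q+\frac1{U(y)}\Bigr)W(v[e]).$$

Next, $U(y)\ge m/2^{y_1}\ge m/(k(y)+1)\ge m/k_z$, and also $U(y)\ge1$. Hence $W\le U(y)^2$, that is, $W/U(y)\le\sqrt W$. The sum in (3) is therefore at most
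$$\Bigl(\frac{2N}P+\frac{3N^3}Q\Bigr)W+3N\sqrt W .$$
For large $L$, the first term is at most $W/(4K)$. The second is at most $W/(4K)+9N^2K$, by the inequality of arithmetic and geometric means. Together they give $G(v)/2+b$. ◻

Start at the top of $A(L,\dots,L)$, where $G\le2$. By Lemma 1, the expected number of steps is at least
$$\frac{m^r-2}{18N^2K}=\frac{m^r}{L^{O(1)}} .$$
With (1), this matches Theorem 1 up to a polylogarithmic factor.

**Theorem 4.** *For every fixed $r\ge3$ and all large $n$, there is a USO of an $r$-dimensional grid with at most $n$ elements, and a starting vertex, such that the fast process takes at least $n^r/\operatorname{polylog} n$ expected pivots. Hence the worst case of both processes over all USOs, with cycles allowed, is $n^r$ up to a polylogarithmic factor.*

## References

[1] R. W. Cottle and G. B. Dantzig. A generalization of the linear complementarity problem. *Journal of Combinatorial Theory*, 8:79–90, 1970.

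[2] B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: structure and algorithms. *Discrete Applied Mathematics*, 156:2124–2141, 2008.

[3] B. Gärtner, W. D. Morris, Jr., and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51:200–235, 2008.

[4] B. Gärtner, J. Solymosi, F. Tschirschnitz, P. Valtr, and E. Welzl. One line and $n$ points. *Random Structures & Algorithms*, 23:453–471, 2003.

[5] J. Matoušek. The number of unique-sink orientations of the hypercube. *Combinatorica*, 26:91–99, 2006.

[6] M. Milatz. Directed random walks on polytopes with few facets. arXiv:1705.10243, 2017.

[7] M. Milatz. Random walks on polytopes of constant corank. In *Proc. 34th Symposium on Computational Geometry*, 2018. arXiv:1802.09324.

[8] W. D. Morris, Jr. Randomized pivot algorithms for P-matrix linear complementarity problems. *Mathematical Programming*, 92:285–296, 2002.

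[9] I. Schurr and T. Szabó. Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31:627–642, 2004.

[10] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3:322–333, 1978.

## APPENDIX: Separated classes and complementarity problems

We recall why separated classes in general position induce a USO; compare [3]. Separation and general position pass to subsets of the classes. So it suffices to show that exactly one transversal has no point below it. Applied to subgrids with two vertices, this also shows that every edge receives exactly one direction.

A *P-matrix* is a square matrix whose principal minors are all positive. Cottle and Dantzig [1] proved the following. Let the rows of a matrix $M$ with $r$ columns be divided into $r$ nonempty blocks, such that every choice of one row per block gives a P-matrix. Then for every $q$ there is $\xi\ge0$ with $\omega=q+M\xi\ge0$ and
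$$\xi_i\prod_{e\text{ in block }i}\omega_e=0\qquad(i=1,\dots,r).$$

*Existence.* Fix a transversal $v$. Let $\xi_i$ be the height of its $i$th point above an unknown hyperplane. The heights of all points above this hyperplane are $\omega=q+M\xi$, where the rows of $M$ are the barycentric coordinates of the projected points with respect to the projection of $v$.

A principal minor of a choice of rows is the ratio of the signed volumes of two projected transversals. It is therefore positive. Since $\xi_i$ is itself one of the entries of $\omega$ in block $i$, the theorem gives a hyperplane that contains a point of every class and has no point below it.

*Uniqueness.* Let $v$ and $v'$ be two such transversals. Let $\varphi$ be the difference of the affine functions on $\mathbf R^{r-1}$ whose graphs are their hyperplanes. For each $i$, the function $\varphi$ has weakly opposite signs at the projections of $v_i$ and $v_i'$. So it vanishes at some point of the segment between them.

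By separation and the multilinearity of the determinant, these $r$ points are affinely independent. Hence $\varphi=0$, and $v=v'$ by general position. ◻
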